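# On the Limit Point of Trust Region Methods for Optimization Problems with Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask which solution a trust region method selects when the solutions are not isolated. The objective is assumed to be convex and $C^4$ and to satisfy a local error bound, and the methods use exact Hessians and exact subproblem solutions. For the method of Zhang, Wu and Zhang, started at a small distance $\delta$ from the solution set, we determine the limit to leading order. Unless the nearest solution is a flattest one in the direction of approach, the limit is displaced from it toward larger curvature, by an amount of exact order $\delta^{\max\{\gamma,2-\rho\}}$. Here $\gamma$ and $\rho$ are the exponents of the radius and of the regularization. For $\rho<1$ the formula does not need convexity. Under the same nondegeneracy, no rule for the regularization parameter gives both quadratic convergence and a displacement of higher than first order. For the classic trust region method the drift does not die out, and the iterates can converge to a relative interior solution only if it is flattest in some direction. Finally, for any parameters of the classic method, we construct a smooth convex function on $R^3$ for which the iterates fail to converge from an open set of starting points, although the error bound holds at all accumulation points.

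**Keywords** Trust region method · Regularized Newton method · Local error bound · Non-isolated solutions · Solution selection

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is four times continuously differentiable. Write $g=\nabla f$ and $G=\nabla^2f$. Let $x^*$ be a local minimizer, let $f^*=f(x^*)$, and let $X$ be the set of local minimizers with value $f^*$. The *local error bound* holds at $x^*$ if there is $\bar c>0$ such that

$$\|g(x)\|\ge \bar c\,\delta(x),\qquad \delta(x):=\mathrm{dist}(x,X), \tag{2}$$

for all $x$ near $x^*$. This condition allows $G(x^*)$ to be singular and $X$ to be a continuum.

The speed of Newton-type methods under (2) has been studied in detail. Following the work of Yamashita and Fukushima [13] on equations, Li et al. [7] proved quadratic convergence of regularized Newton methods for convex $f$. Zhang, Wu and Zhang [15] combined a regularization of order $\delta^\rho$, $0<\rho\le1$, with the trust region radius $\|g\|^\gamma$, and obtained the order $1+\rho$. A vanishing radius was also used for equations by Fan [3]. Later results cover cubic regularization [10, 14], trust regions with truncated conjugate gradients [11], and proximal Newton-like methods [6].

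These results describe how fast the iterates approach $X$. Our question is *which point of $X$ they reach*. The natural guess is the projection of the starting point, up to an error of higher order. The usual estimates, obtained by summing step lengths, locate the limit only within $O(\delta(x_0))$ of that projection, which is too coarse to test the guess.

The question is suggested by [15, Table 1]. There $(x_1-4x_2)^2$ is minimized from $(-5000,5000)$. The reported limit is $(-3446.4,-861.6)$, while the nearest solution is $(-3529.4,-882.4)$. For a convex quadratic, exact regularized steps are normal to $X$, so this particular gap is not a property of the exact method. For other functions, however, we find that the exact method has a systematic gap. It is governed by the following quantity.

**Definition 1.1** For a unit vector $e$, the *sharpness* of $z\in X$ in the direction $e$ is $\sigma_e(z)=e^TG(z)e$. A minimizer of $\sigma_e$ over $X$ is called *flattest in the direction $e$*. For $x\notin X$ near $x^*$, let $\hat x$ be the projection of $x$ onto $X$, and put

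$$e(x)=\frac{x-\hat x}{\delta(x)},\qquad a(x)=\nabla\sigma_{e(x)}(\hat x).$$

The gradient is taken along $X$, which under (2) is a manifold near $x^*$.

For convex $f$ satisfying (2), with exact Hessians and exact subproblem solutions, we prove the following.

- If $x_0$ is close to $x^*$ and $a(x_0)$ is bounded away from zero, the limit of the method of [15] is displaced from $\hat x_0$ in the direction $+a(x_0)$, that is, toward sharper solutions. We compute the leading term for every $\rho>0$ and also without regularization (Theorem 3.1). Convexity is not needed when $\rho<1$.
- Under the same condition on $a$, every short regularized Newton step that contracts superlinearly has this bias. Convergence of order $1+\nu$, $0<\nu\le1$, and displacement $O(\delta^s)$ are compatible only if $\nu+s\le2$ (Theorem 3.2 and Corollary 3.1). The method of [15] attains equality.
- The classic trust region method, unless it terminates, can converge to a relative interior point of $X$ only if that point is flattest in some normal direction. If $X$ has codimension one, runs started near any other relative interior point climb out of any prescribed compact part of the relative interior (Theorems 4.1 and 4.2).
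- In codimension two the climbing can go on forever, and the classic method can fail to converge from an open set of starting points (Theorem 4.3).

To our knowledge, the limit of these methods has not been identified before. The closest results point the other way. The quadratically convergent method of Schost and Spaenlehauer [12] for intersecting manifolds does return the projection up to second order. Several first order methods are known to favor flat minimizers [5, 8].

As for the classic method, it is asserted in [15], on heuristic grounds, that it cannot converge superlinearly to a singular solution. Theorem 4.1 gives a precise version of this assertion. Rebjock and Boumal [10] showed by nonconvex examples that Newton steps and exact trust region steps can be long near $X$. For convex functions, Bolte and Pauwels [1] constructed a nonconvergent trajectory of the continuous Newton flow, and Jarre and Toint [4] gave examples in which Newton's method with a line search does not reach a minimizer. In Theorem 4.3 every full step is accepted, the distance to $X$ decreases linearly, and (2) holds at all accumulation points.

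Section 2 states the algorithms and analyzes a single step. Section 3 finds the limit point. Section 4 treats the classic method, and Section 5 concludes.

## 2 Algorithm Models and Preliminaries

At a point $x$, both algorithms compute a global solution $d$ of

$$\min\ \Phi(d)=g(x)^Td+\tfrac12d^T(G(x)+\mu I)d\qquad\text{s.t.}\quad\|d\|\le\Delta, \tag{3}$$

together with the ratio $r=(f(x+d)-f(x))/\Phi(d)$. A subscript $k$ denotes evaluation at $x_k$. Both algorithms stop if $g_k=0$.

**Algorithm 2.1** (the method of [15] with exact Hessians and fixed $\gamma$)

Step 0. Choose $x_0$ and $\eta,c,\gamma\in(0,1)$. Set $k=0$.

Step 1. Choose $\mu_k\ge0$. For $p=0,1,\dots$, solve (3) with $\mu=\mu_k$ and $\Delta=c^p\|g_k\|^\gamma$, until $r\ge\eta$.

Step 2. Put $x_{k+1}=x_k+d$, increase $k$ and return to Step 1.

We take $0<\rho\le\infty$ and require

$$c_1\delta_k^\rho\le\mu_k\le C_1\delta_k^\rho \tag{4}$$

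with fixed $c_1,C_1>0$, as is the case near $x^*$ for $\mu_k=\|g_k\|^\rho$. The value $\rho=\infty$ means $\mu_k=0$. In [15] only $\rho\le1$ is considered.

**Algorithm 2.2** (the classic method)

Step 0. Choose $x_0$, $\Delta_0>0$, $0<\eta\le\bar\eta<1$ and $0<c_0\le c<1$. Set $k=0$.

Step 1. Solve (3) with $\mu=0$ and $\Delta=\Delta_k$ to get $d_k$ and $r_k$.

Step 2. If $r_k\ge\eta$, put $x_{k+1}=x_k+d_k$ and call the iteration *successful*. Otherwise put $x_{k+1}=x_k$.

Step 3. If $r_k\ge\bar\eta$, choose $\Delta_{k+1}\ge\Delta_k$. Otherwise choose $\Delta_{k+1}\in[c_0\|d_k\|,c\Delta_k]$. Increase $k$ and return to Step 1.

We use two standard facts about (3), see [2]. First,

$$(G(x)+\lambda I)d=-g(x) \tag{5}$$

for some $\lambda\ge\mu$, and $\lambda=\mu$ unless $\|d\|=\Delta$. Second,

$$-\Phi(d)\ge\tfrac12\|g(x)\|\min\{\Delta,\ \|g(x)\|/\|G(x)+\mu I\|\}. \tag{6}$$

The following assumption is in force from now on.

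**Assumption 2.1** (i) $f$ is $C^4$; (ii) the local error bound (2) holds at $x^*$.

We need the following result of Rebjock and Boumal [10, Sect. 2]. Under Assumption 2.1, $X$ is a $C^3$ submanifold near $x^*$. For $z\in X$ near $x^*$, the kernel of $G(z)$ is the tangent space $T_z$, and $G(z)$ is uniformly positive definite on $N_z=T_z^\perp$.

In particular, $\|g\|\asymp\delta$ and $f-f^*\asymp\delta^2$ near $x^*$. Here $\asymp$ means equality up to positive constant factors, and $C$ will denote positive constants that may change from line to line.

The projection onto $X$ is $C^2$ near $x^*$. Its derivative at $z\in X$ is the orthogonal projector onto $T_z$, and it maps $z+w$ to $z$ for small $w\in N_z$. Hence, for small $u\in T_z$ and $w\in N_z$, the point $x^+=z+u+w$ satisfies

$$\hat x^+=z+u+E,\qquad\delta(x^+)=\|w-E\|,\qquad E=O\big(\|u\|(\|u\|+\|w\|)\big). \tag{7}$$

**Lemma 2.1** *Let $f$ be convex.*

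(i) *Near $x^*$, the set $X$ coincides with its affine hull. In particular, $E=0$ in (7).*

(ii) *Each $\sigma_e$ is convex on $X$. Thus a point $z$ of the relative interior $\mathrm{ri}\,X$ is flattest in the direction $e$ if and only if $\nabla\sigma_e(z)=0$.*

(iii) *The local error bound holds at $z\in X$ if and only if $z\in\mathrm{ri}\,X$.*

*Proof* (i) The segment from $x^*$ to any point of $X$ lies in $X$, so $X\subset x^*+T_{x^*}$. Near $x^*$, both sets are manifolds of the same dimension, so they coincide there.

(ii) For $z\in X$,

$$\sigma_e(z)=\lim_{\tau\to0}2\tau^{-2}\big(f(z+\tau e)-f^*\big), \tag{8}$$

which is a limit of convex functions of $z$.

(iii) Necessity follows from (i) applied at $z$. Conversely, let $z\in\mathrm{ri}\,X$. By (i), we can write $x^*=\theta z+(1-\theta)z'$ with $z'\in X$ and $0<\theta<1$. Convexity gives

$$f(x^*+\tau e)-f^*\le\theta\big(f(z+\tau e/\theta)-f^*\big).$$

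By (8), $\sigma_e(z)\ge\theta\sigma_e(x^*)$ for all $e$, so $G(z)$ is positive definite on $N_{x^*}$. For $x$ near $z$, the vector $y=x-\hat x$ lies in $N_{x^*}$. Therefore $y^Tg(x)=y^TG(\hat x)y+O(\|y\|^3)\ge\|y\|^2/C$, which gives (2) at $z$. □

For convex $f$, it follows that the estimates below hold uniformly near any compact subset of $\mathrm{ri}\,X$. In this case a *normal direction* means a unit vector orthogonal to the affine hull of $X$.

Fix $x\notin X$ near $x^*$. Write $y=x-\hat x$, $\delta=\|y\|$, $a=a(x)$, $T=T_{\hat x}$ and $N=N_{\hat x}$. Let $A$ be the restriction of $G(\hat x)$ to $N$. Define $K:T\to N$ by $w^TKu=D^3f(\hat x)[y,u,w]$. Then

$$\|K\|=O(\delta),\qquad K^Ty=\delta^2a. \tag{9}$$

As in [7, 15], we split a step along the kernel and the range of the Hessian at a solution. The difference is that we compute the kernel component instead of bounding it.

**Lemma 2.2** *Let $\lambda\ge0$, and let $d=u+v$, with $u\in T$ and $v\in N$, be a solution of (5) lying in a fixed bounded set. Then, uniformly in $\lambda$, we have $\|v\|=O(\delta)$ and*

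$$y+v=(A+\lambda I)^{-1}(\lambda y-Ku)+O(\delta^2), \tag{10}$$

$$(\Sigma+\lambda I)u=\tfrac12\delta^2a-\lambda K^T(A+\lambda I)^{-1}y+O(\delta^3). \tag{11}$$

*Here $\Sigma$ is a symmetric operator on $T$ with $\|\Sigma\|=O(\delta)$. If $f$ is convex, then $0\preceq\Sigma\preceq C\delta^2I$. The right side of (11) is always $O(\delta^2)$.*

*Proof* Split $g(x)$ and $G(x)$ into blocks along $T$ and $N$. Taylor expansion at $\hat x$ gives

$$g_N=Ay+O(\delta^2),\qquad g_T=\tfrac12\delta^2a+O(\delta^3),$$

$$G_{NN}=A+O(\delta),\qquad G_{NT}=K+O(\delta^2),\qquad G_{TT}=O(\delta).$$

The operator $W=(G_{NN}+\lambda I)^{-1}$ is bounded and equals $(A+\lambda I)^{-1}+O(\delta)$, uniformly in $\lambda\ge0$. The $N$ component of (5) reads $v=-W(g_N+G_{NT}u)$. This gives $\|v\|=O(\delta)$ and (10).

Substituting $v$ into the $T$ component of (5), we get

$$(\Sigma+\lambda I)u=-g_T+G_{NT}^TWg_N,\qquad \Sigma=G_{TT}-G_{NT}^TWG_{NT}.$$

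By (9),

$$G_{NT}^TWg_N=K^T(A+\lambda I)^{-1}Ay+O(\delta^3)=\delta^2a-\lambda K^T(A+\lambda I)^{-1}y+O(\delta^3).$$

This proves (11). Its right side is $O(\delta^2)$ because $\|\lambda(A+\lambda I)^{-1}\|\le1$.

Now let $f$ be convex. For a unit vector $w\in T$, the $C^2$ function $\tau\mapsto w^TG(\hat x+\tau e(x))w$ is nonnegative and vanishes at $0$. Its derivative therefore vanishes at $0$, and $G_{TT}=O(\delta^2)$. Finally, $\Sigma$ is a Schur complement of a positive semidefinite matrix, so $0\preceq\Sigma\preceq G_{TT}$. □

The sign in (11) is the source of all our results. The negative gradient contributes $-\frac12\delta^2a$, which points toward flatter solutions. For small $\lambda$, the mixed block of the Hessian contributes about $+\delta^2a$ and reverses the direction.

**Lemma 2.3** *Let $f$ be convex, and let $d$ solve (3) with $0\le\mu\le1$ at a point $x\notin X$ near $x^*$. If $\|d\|$ is below a fixed small constant, then $r\ge1-C\|d\|$.*

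*Proof* For some $\xi\in[x,x+d]$,

$$f(x+d)-f(x)\le\Phi(d)+\tfrac12d^T(G(\xi)-G(x))d.$$

Since $X$ is locally affine and $\|v\|=O(\delta)$, we have $\delta(\xi)=O(\delta)$. By the block estimates in the last proof, the $TT$, $NT$ and $NN$ blocks of $G(\xi)-G(x)$ are $O(\delta^2)$, $O(\delta)$ and $O(\|d\|)$, respectively.

Put $m=\min\{\delta,\|d\|\}$. Then $\|v\|\le Cm$ and $\delta\|d\|\le m$, so

$$|d^T(G(\xi)-G(x))d|\le C\big(\delta^2\|u\|^2+\delta\|u\|\|v\|+\|d\|\|v\|^2\big)\le C\delta m\|d\|.$$

By (6), $-\Phi(d)\ge\delta m/C$. The claim follows. □

## 3 The Limit Point

Put

$$s=\max\{\gamma,\,2-\rho\},\qquad \nu=\min\{\rho,\,s\}.$$

Thus $(\nu,s)=(\rho,2-\rho)$ if $\rho\le1$, and $\nu=s<1$ if $\rho>1$. If the algorithm stops, its last iterate is regarded as its limit.

**Theorem 3.1** *Suppose that Assumption 2.1 and (4) hold, and that $f$ is convex or $\rho<1$. Let $x_0\notin X$ be sufficiently close to $x^*$.*

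(i) *Algorithm 2.1 always accepts the trial step with $p=0$. It converges to a point $x_\infty\in X$, and*

$$\delta_{k+1}\le C\delta_k^{1+\nu},\qquad\|x_\infty-\hat x_k\|\le C\delta_k^{s}. \tag{12}$$

(ii) *Fix $\kappa>0$. As $x_0\to x^*$ subject to $\|a_0\|\ge\kappa$,*

$$x_\infty=\hat x_0+\ell_0\left(\frac{a_0}{\|a_0\|}+o(1)\right),\qquad \ell_0=\min\left\{\frac{\delta_0^2\|a_0\|}{2\mu_0},\ \|g_0\|^\gamma\right\}\asymp\delta_0^{s}, \tag{13}$$

*where the first entry of the minimum is $+\infty$ if $\mu_0=0$. In particular,*

$$\sigma_{e_0}(x_\infty)-\sigma_{e_0}(\hat x_0)=\ell_0(\|a_0\|+o(1))>0. \tag{14}$$

*If $\rho\ne1$, then also $\delta_1\asymp\delta_0^{1+\nu}$.*

*Proof* (i) Consider the trial step $d=u+v$ at a point $x$ near $x^*$, with $\Delta=\|g\|^\gamma\asymp\delta^\gamma$. If $f$ is convex, then $\Sigma\succeq0$. If $\rho<1$, then $\|\Sigma\|=o(\mu)$. In both cases (11) gives

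$$\lambda\|u\|\le C\delta^2. \tag{15}$$

Together with $\lambda\ge\mu$ and $\|u\|\le\Delta$, this yields $\|u\|\le C\delta^s$.

If $\lambda>\mu$, then $\|d\|=\Delta$. Since $\|v\|=o(\Delta)$, we then have $\|u\|=(1+o(1))\Delta$, and (15) gives $\lambda\le C\delta^{2-\gamma}$. So in all cases

$$\lambda\le\mu+C\delta^{2-\gamma}\le C\delta^\nu. \tag{16}$$

By (10),

$$\|y+v\|\le C\delta(\lambda+\|u\|+\delta)\le C\delta^{1+\nu}.$$

Apply (7) to $x^+=x+d=\hat x+u+(y+v)$. If $f$ is convex, then $E=0$. If $\rho<1$, then $E=O(\delta^{4-2\rho}+\delta^3)=o(\delta^2)$. Hence

$$\delta(x^+)=\|y+v\|+o(\delta^2)\le C\delta^{1+\nu},\qquad\hat x^+=\hat x+u+o(\delta^2). \tag{17}$$

Next we check that the step is accepted. For convex $f$ this follows from Lemma 2.3. If $\rho<1$, then $\|d\|=O(\delta)$. So $f(x+d)-f(x)\le\Phi(d)+C\delta^3$, while $-\Phi(d)\ge\delta^2/C$ by (6), and $r\ge1-C\delta$.

Thus, in a small neighborhood of $x^*$, each iteration at least halves $\delta$ and moves the iterate by at most $C\delta^\gamma$. If $x_0$ is close enough to $x^*$, all iterates stay in this neighborhood and converge to a point of $X$. By (17), $\|\hat x_{j+1}-\hat x_j\|\le C\delta_j^s$. Summing over $j\ge k$ completes the proof of (12).

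(ii) Consider the first step and omit the subscript $0$. If $f$ is convex, then $\Sigma u=O(\delta^{2+s})$. If $\rho<1$, then $\Sigma u=O(\delta^{3-\rho})$. Also $\lambda\to0$ by (16). Therefore (11) becomes

$$\lambda u=\tfrac12\delta^2(a+o(1)). \tag{18}$$

Since $\|a\|\ge\kappa$, it follows that $\lambda>0$ and $u/\|u\|=a/\|a\|+o(1)$. There are two cases.

- If $\lambda=\mu$, then $\Delta\ge\|u\|=(1+o(1))\,\delta^2\|a\|/(2\mu)$.
- If $\lambda>\mu$, then $(1+o(1))\Delta=\|u\|\le(1+o(1))\,\delta^2\|a\|/(2\mu)$.

In both cases $\|u\|=(1+o(1))\ell_0$. By (12), $\|x_\infty-\hat x_1\|\le C\delta^{s(1+\nu)}=o(\ell_0)$. With (17), this proves (13). A first order expansion of $z\mapsto e_0^TG(z)e_0$ then gives (14).

It remains to bound $\delta_1$ from below. If $\rho<1$, then $\|\lambda y\|\asymp\delta^{1+\rho}$, while $Ku=O(\delta^2)$. If $\rho>1$, then $\lambda y=O(\delta^2)$ by the first inequality in (16), while (9) gives

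$$\|Ku\|\ge y^TKu/\delta=\delta\,a^Tu\ge\delta^{1+s}/C.$$

In both cases (10) and (17) give $\delta_1\ge\delta^{1+\nu}/C$. □

**Remark 3.1** (i) For convex $f$, Lemma 2.1 shows that $a_0=0$ exactly when $\hat x_0$ is flattest in the direction $e_0$.

(ii) The case $\rho=\infty$ shows that, for convex $f$, the vanishing radius alone gives superlinear convergence, of order $1+\gamma$ in the distance to $X$.

**Example 3.1** Let $f(t,y)$ be the sum of the distances from $(t,y)\in R^2$ to $(1,0)$ and $(-1,0)$. Then $X=[-1,1]\times\{0\}$. The proof of Theorem 3.1 is local, so it applies near the open segment, where $f$ is smooth and the sharpness is $2/(1-t^2)$. For $\mu_k=\|g_k\|$ and fixed $0<|t|<1$, the run started at $(t,y)$ ends at the solution with abscissa

$$t+\frac{t}{1-t^2}\,|y|+o(|y|).$$

The error is of first order, and the limit is not a differentiable function of the starting point at $(t,0)$.

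We now show that the bias is not due to the particular choices made in Algorithm 2.1.

**Theorem 3.2** *Suppose that Assumption 2.1 holds and $f$ is convex. Let $x_j\to x^*$ be any points with $x_j\notin X$ and $\|a_j\|\ge\kappa>0$. Let $d_j$ solve (5) at $x_j$ for arbitrary $\lambda_j\ge0$, and suppose that*

$$d_j\to0,\qquad q_j:=\delta(x_j+d_j)/\delta_j\to0.$$

*Let $u_j$ be the projection of $x_j+d_j$ onto $X$ minus that of $x_j$. Then, for large $j$,*

$$\|u_j\|\ge\frac{\delta_j^2}{C(q_j+\delta_j)},\qquad\frac{u_j}{\|u_j\|}=\frac{a_j}{\|a_j\|}+o(1).$$

*Proof* We omit $j$. By Lemma 2.1(i), $u$ is the $T$ component of $d$, and $\|y+v\|=q\delta$. From (10),

$$\frac{\lambda}{\|A\|+\lambda}\le q+C(\|u\|+\delta).$$

Hence $\lambda\le C(q+\|u\|+\delta)\to0$. Also $\Sigma u=o(\delta^2)$, so (18) holds. This gives the direction of $u$, as well as $\lambda\|u\|\ge\delta^2/C$.

If $\|u\|\le\delta$, then $\lambda\le C(q+\delta)$ and the lower bound follows. If $\|u\|>\delta$, it is immediate. □

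**Corollary 3.1** *Suppose that Assumption 2.1 holds, $f$ is convex, and there is a normal direction $e$ in which $x^*$ is not flattest. Consider an iteration $x\mapsto x+d(x)$, stopped on $X$, where $d(x)$ solves (5) for some $\lambda(x)\ge0$ and $d(x)\to0$ as $x\to x^*$. Suppose that from every $x$ near $x^*$ it converges to a point $\Pi(x)$, and that*

$$\delta(x+d(x))=O(\delta(x)^{1+\nu'}),\qquad\|\Pi(x)-\hat x\|=O(\delta(x)^{s'})$$

*for some $0<\nu'\le1$ and $s'>0$. Then $\nu'+s'\le2$.*

*Proof* Let $x=x^*+\delta e$ with $\delta\downarrow0$, and let $x^+=x+d(x)$. Then $a(x)=\nabla\sigma_e(x^*)\ne0$. Since $\Pi(x^+)=\Pi(x)$,

$$\|\hat x^+-\hat x\|\le\|\Pi(x)-\hat x\|+\|\Pi(x^+)-\hat x^+\|\le C\delta^{s'}.$$

By Theorem 3.2, the left side is at least $\delta^{2-\nu'}/C$. □

The corollary applies, for instance, to cubic regularization [9], whose steps satisfy (5). By Theorem 3.1, Algorithm 2.1 attains $\nu'+s'=2$ for every $\rho\in(0,1]$. So in the range studied in [15], it gives the best possible compromise between speed and fidelity to the nearest solution.

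**Remark 3.2** The restriction disappears if a second solve with the same matrix is allowed. Let $f$ be convex, let $d=u+v$ solve (5) with $\lambda=\|g\|$, and put $w=\lambda(G+\lambda I)^{-1}d$. Lemma 2.2 gives $u=O(\delta)$ and $y+v=O(\delta^2)$. Moreover,

$$(G+\lambda I)(w-u)=\lambda v-Gu.$$

The right side has $N$ component $O(\delta^2)$ and $T$ component $O(\delta^3)$. The elimination used in Lemma 2.2 then gives $w-u=O(\delta^2)$, so $x+d-w=\hat x+O(\delta^2)$. The iteration $x\mapsto x+d-w$ therefore converges locally quadratically, to a point within $O(\delta_0^2)$ of $\hat x_0$.

## 4 The Classic Trust Region Method

In this section $f$ is convex. Let $\Omega\subset\mathrm{ri}\,X$ be compact. By Lemma 2.3 there are a neighborhood $U_0$ of $\Omega$ and a number $\Delta_*>0$ such that $r_k\ge\bar\eta$ whenever $x_k\in U_0\setminus X$ and $\|d_k\|\le\Delta_*$. So, as long as the iterates of Algorithm 2.2 stay in $U_0$ from an index $k_0$ on,

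$$\Delta_k\ge\min\{\Delta_{k_0},\,c_0\Delta_*\}. \tag{19}$$

In particular, every run of consecutive unsuccessful iterations at a point of $U_0$ is finite. Since the radius does not vanish, the drift per step does not vanish either.

**Lemma 4.1** *Let $\Omega\subset\mathrm{ri}\,X$ be compact and let $\underline\Delta>0$. There are a bounded neighborhood $U$ of $\Omega$ and a constant $C$ with the following property. If $x\in U\setminus X$, if $d$ solves (3) with $\mu=0$ and $\Delta\ge\underline\Delta$, and if $x^+=x+d\in U$, then*

$$\|d\|\ge\|a\|/C-C\delta, \tag{20}$$

$$\sigma_{e(x)}(\hat x^+)\ge\sigma_{e(x)}(\hat x)+\|a\|^2/C-C\delta, \tag{21}$$

$$\delta(x^+)/\delta\ge\|a\|^2/C-C\delta. \tag{22}$$

*Proof* Choose $U$ so small that $\|v\|\le\underline\Delta/2$ in Lemma 2.2, and that on $U$ the projections onto $X$ and onto its affine hull agree. Then $\hat x^+=\hat x+u$ and $\delta(x^+)=\|y+v\|$.

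If $\lambda>0$, then $\|d\|=\Delta$ and so $\|u\|\ge\underline\Delta/2$. Hence (11) gives $\lambda\le C\delta^2$ in all cases. Put $M=\delta^{-2}(\Sigma+\lambda I)$. Then

$$0\preceq M\preceq CI,\qquad Mu=\tfrac12a+O(\delta).$$

This gives (20). Since $u^TMu\ge\|Mu\|^2/C$ and $u$ is bounded, we also get

$$a^Tu\ge\|a\|^2/C-C\delta.$$

Now (21) follows from the convexity of $\sigma_{e(x)}$ on $X$. Finally, (9) and (10) give

$$\|y+v\|\ge\|Ku\|/C-C\delta^2\ge\delta\,a^Tu/C-C\delta^2,$$

which proves (22). □

**Theorem 4.1** *Suppose that Assumption 2.1 holds and $f$ is convex. Let Algorithm 2.2 generate an infinite bounded sequence whose accumulation points all lie in $\mathrm{ri}\,X$. Suppose that $\{x_k\}$ converges, or that $\delta_{k+1}/\delta_k\to0$ along the successful iterations. Then every accumulation point is flattest in some normal direction.*

*Proof* Let $\Omega$ be the set of accumulation points. By (19), the radii are bounded away from zero and infinitely many iterations are successful. Lemma 4.1 applies to all late successful iterations, and $\delta_k\to0$. So $a_k\to0$ along these iterations, by (20) in the first case and by (22) in the second.

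Each $z\in\Omega$ is the limit of a subsequence of such iterates along which $e_k$ tends to a normal direction $e$. Then $\nabla\sigma_e(z)=0$, and Lemma 2.1(ii) applies. □

This proves the assertion of [15] about the classic method at all relative interior solutions that are not flattest in any normal direction. The exception is needed. In Example 3.1, Newton's method started on the axis $t=0$ reduces to $y_{k+1}=-y_k^3$.

If $X$ has dimension $n-1$, the normal direction is unique up to sign, and we write $\sigma$ for the sharpness. The inequalities (21) can then be added.

**Theorem 4.2** *Suppose that Assumption 2.1 holds, $f$ is convex and $\dim X=n-1$.*

(i) *Let $\Omega\subset\mathrm{ri}\,X$ be compact, let $z\in\Omega$ not be flattest, and fix $\Delta_0$. There are a neighborhood $U$ of $\Omega$, a number $\beta>0$ and an integer $L$ such that the following holds for every $x_0\notin X$ close enough to $z$. Algorithm 2.2 leaves $U$ within $L$ successful iterations, and each earlier successful iteration increases $\sigma(\hat x_k)$ by at least $\beta$.*

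(ii) *If Algorithm 2.2 generates an infinite bounded sequence whose accumulation points all lie in $\mathrm{ri}\,X$, then all of them are flattest, and $\sigma(\hat x_k)-\min_X\sigma=O(\delta_k)$.*

*Proof* (i) Take $U\subset U_0$ from Lemma 4.1, with $\underline\Delta=\min\{\Delta_0,c_0\Delta_*\}$. We may assume that $f-f^*\asymp\delta^2$ on $U$. Since $f(x_k)\le f(x_0)$, we have $\delta_k\le C\delta_0$ whenever $x_k\in U$.

Choose $z'\in X$ with $\sigma(z')<\sigma(z)$, and let $\bar\sigma$ be the mean of these two values. By convexity,

$$\|\nabla\sigma(\hat x)\|\,\|\hat x-z'\|\ge\sigma(\hat x)-\sigma(z').$$

So there is $\kappa>0$ such that $\|a(x)\|\ge\kappa$ whenever $x\in U\setminus X$ and $\sigma(\hat x)\ge\bar\sigma$.

Take $x_0$ so close to $z$ that $\sigma(\hat x_0)\ge\bar\sigma$, and that the error terms in (21) and (22) are at most $\beta:=\kappa^2/(2C)$ for all iterates in $U$. By induction, each successful step that ends in $U$ increases $\sigma(\hat x_k)$ by at least $\beta$. By (22) such a step does not end in $X$, so the algorithm does not stop. The claim follows because $\sigma(\hat x)$ is bounded for $x\in U$.

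(ii) As in Theorem 4.1, Lemma 4.1 applies to all late successful iterations. By (6) and (19), each of them decreases $f$ by at least $\delta_k^2/C$, and so decreases $f-f^*$ by a fixed factor. Hence, for large $k$, the sum of $\delta_j$ over the successful iterations $j\ge k$ is at most $C\delta_k$.

Adding the inequalities (21) now shows that $\sum\|a_j\|^2<\infty$, the sum being over the successful iterations. So all accumulation points are flattest, and $\sigma(\hat x_j)\to\min_X\sigma$. Adding (21) from $k$ on gives $\min_X\sigma\ge\sigma(\hat x_k)-C\delta_k$. □

In part (i), all iterates satisfy $f(x_k)\le f(x_0)$. Thus the method can start from an arbitrarily accurate solution and still travel out of any prescribed compact part of $\mathrm{ri}\,X$.

In higher codimension, each step increases the sharpness in the current direction $e_k$, but it also changes that direction. The next theorem shows that the iterates can then climb forever without getting anywhere.

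**Theorem 4.3** *Let $\bar\eta\in(0,1)$ and $\Delta_0>0$. There is a convex, coercive $C^\infty$ function on $R^3$ whose solution set is a segment, with the local error bound valid on $\mathrm{ri}\,X$, such that the following holds for a nonempty open set of starting points.*

(i) *At every iterate of Algorithm 2.2, $G_k$ is positive definite, $d_k=-G_k^{-1}g_k$, $\|d_k\|<\Delta_0$ and $r_k>\bar\eta$.*

(ii) *The ratios $\delta_{k+1}/\delta_k$ lie in a compact subinterval of $(0,1)$.*

(iii) *The sequence $\{x_k\}$ has exactly two accumulation points, and both lie in $\mathrm{ri}\,X$.*

*Proof* Newton iterates and ratios are invariant under scaling of the variables, so we may take $\Delta_0=3$. It suffices to prove (i)–(iii) for the pure Newton iteration. Indeed, Algorithm 2.2 then never reduces its radius and generates the same sequence.

*Step 1: a family of functions.* Write $x=(t,y)\in R\times R^2$. Let $H(t)$ be a $C^\infty$ symmetric $2\times2$ matrix with $H''(t)\succ0$. For small $\epsilon>0$, the matrix $B(t)=I-\epsilon H(t)$ is positive definite for $|t|\le5$. On this strip put

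$$f_0(t,y)=\tfrac12y^TB(t)^{-1}y,\qquad w=B(t)^{-1}y.$$

For $d=(u,v)\in R\times R^2$, differentiation gives

$$\nabla f_0^Td=w^Tv-\tfrac12u\,w^TB'w,$$

$$d^T\nabla^2f_0\,d=(v-uB'w)^TB^{-1}(v-uB'w)+\tfrac\epsilon2u^2w^TH''w.$$

So $f_0$ is convex, and its Hessian is positive definite for $y\ne0$. Solving the Newton equations, we find $v-uB'w=-y$ and

$$t^+=t+u,\qquad u=\frac{w^TH'(t)w}{w^TH''(t)w},\qquad y^+=-\epsilon u\,H'(t)w. \tag{23}$$

The predicted decrease is

$$\tfrac12d^T\nabla^2f_0\,d=f_0(t,y)+\tfrac\epsilon4u^2w^TH''w. \tag{24}$$

Let $q=w_2/w_1$. The new vector $w^+$ is a multiple of $B(t^+)^{-1}H'(t)w$. So (23) induces a map $(t^+,q^+)=\Psi_\epsilon(t,q)$, which is smooth in $(t,q,\epsilon)$ where the denominators are nonzero. At $\epsilon=0$, with $w=(1,q)^T$,

$$\Psi_0(t,q)=\left(t+\frac{w^TH'(t)w}{w^TH''(t)w},\ \frac{(H'(t)w)_2}{(H'(t)w)_1}\right).$$

*Step 2: the choice of $H$.* Let

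$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad P=\begin{pmatrix}-1&4\\4&-9\end{pmatrix},\quad S=\begin{pmatrix}2&-11/2\\-11/2&31/2\end{pmatrix},\quad\tau=-\frac{18}7.$$

Since $\det S=3/4$, we have $S\succ0$. Let $\chi:R\to[0,1]$ be a smooth even function with small support that equals $1$ near $0$. Put

$$F(t)=\chi(t+1)\exp(\tau(1+t))\,S+\chi(t-1)\exp(\tau(1-t))\,ZSZ+\big(1-\chi(t+1)-\chi(t-1)\big)D.$$

The integral of the first two terms over $[-1,1]$ is a small multiple of the diagonal matrix $S+ZSZ$. We can therefore choose a positive definite diagonal matrix $D$ such that

$$\int_{-1}^1F(t)\,dt=\mathrm{diag}(2,18)=-ZPZ-P.$$

Let $H$ be a symmetric primitive of $t\mapsto P+\int_{-1}^tF$. Then $H''=F\succ0$, and

$$H'(-1)=P,\qquad H''(-1)=S,\qquad H'''(-1)=\tau S.$$

Also $H''(-t)=ZH''(t)Z$ and $H'(1)=-ZPZ$, whence $H'(-t)=-ZH'(t)Z$. It follows that $\Psi_0(-t,-q)=-\Psi_0(t,q)$.

*Step 3: an attracting cycle.* At $(t,q)=(-1,1/2)$ we have

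$$Pw=(1,-\tfrac12)^T,\quad Sw=(-\tfrac34,\tfrac94)^T,\quad w^TPw=\tfrac34,\quad w^TSw=\tfrac38.$$

Hence $u=2$ and $\Psi_0(-1,1/2)=(1,-1/2)$. Since $\Psi_0$ is odd, these two points form a cycle. At the first point,

$$\frac{\partial t^+}{\partial t}=2-u\tau=\frac{50}7,\qquad\frac{\partial t^+}{\partial q}=\frac{2(Pw)_2-2u(Sw)_2}{w^TSw}=-\frac{80}3,$$

$$\frac{\partial q^+}{\partial t}=(Sw)_2+\tfrac12(Sw)_1=\frac{15}8,\qquad\frac{\partial q^+}{\partial q}=\det P=-7.$$

This Jacobian has determinant $0$ and trace $1/7$. By oddness, the Jacobian at the second point is the same. So the derivative of $\Psi_0\circ\Psi_0$ at $(-1,1/2)$ has spectral radius $1/49$.

By the implicit function theorem, for small $\epsilon$ the map $\Psi_\epsilon$ has an attracting cycle $(t_-,q_-)$, $(t_+,q_+)$ close to this one. Let $V$ be an open neighborhood of $(t_-,q_-)$ whose orbits stay close to the cycle and converge to it. Take the open set of starting points with $0<\|y\|<1/2$ and $(t,q)\in V$.

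Along these orbits, $|u|$ is close to $2$ and $\|H'(t)w\|/\|w\|$ is close to $1$. By (23), $\|y^+\|\asymp\epsilon\|y\|$. So the actual decrease is $(1-O(\epsilon^2))f_0$, while by (24) the predicted decrease is $(1+O(\epsilon))f_0$. For small $\epsilon$, all ratios therefore exceed $\bar\eta$, all steps are shorter than $3$, and all iterates satisfy $\|x_k\|<2$. The accumulation points are $(t_-,0)$ and $(t_+,0)$.

*Step 4: extension to $R^3$.* Let $\omega:R^3\to[0,1]$ be smooth, equal to $1$ for $\|x\|\le3$ and to $0$ for $\|x\|\ge4$. Let $\psi$ be a smooth convex function on $R$ that vanishes on $(-\infty,0]$ and has $\psi'>0$ on $(0,\infty)$. Put

$$f(x)=\omega(x)f_0(x)+\Lambda\,\psi(\|x\|^2-4).$$

The last term is convex, and its Hessian is positive definite for $\|x\|>2$. For large $\Lambda$ it dominates the Hessian of $\omega f_0$ on the shell $3\le\|x\|\le4$. Then $f$ is convex and coercive, and $f=f_0$ for $\|x\|\le2$.

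The solution set of $f$ is $[-2,2]\times\{0\}$. Near its relative interior, $\delta=\|y\|$ and $\|g\|\ge\|B^{-1}y\|$, so (2) holds there. Step 3 now gives (i)–(iii). □

**Remark 4.1** The same iterates are generated by Newton's method with Armijo backtracking from the unit step, for any Armijo constant at most $\bar\eta/2$. In contrast, Theorem 3.1 shows that Algorithm 2.1 converges superlinearly on this function from all points close enough to $(t_-,0)$.

## 5 Conclusion and Discussions

Near a set of singular solutions, exact trust region steps move toward solutions of larger curvature. For the method of [15], the two exponents determine the size of this drift through (13). Within the class of regularized Newton steps, a drift of this size is unavoidable at the order $1+\rho$, $\rho\le1$. For the classic method the drift persists. The vanishing radius of [15] thus does more than accelerate convergence: without it and without regularization, the iterates may have no limit, even for a smooth convex function that satisfies the error bound at all accumulation points.

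Our results are local, and they require $C^4$ smoothness, exact Hessians and exact solutions of (3). We have not treated nonconvex functions with $\rho\ge1$, where the curvature of $X$ enters the leading term through $\Sigma$. It would also be interesting to find the limit selected by quasi-Newton models and by truncated conjugate gradient steps.
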